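# EXACT CONTROL CONDITIONS FOR A HALPERN-TYPE SHRINKING PROJECTION PROCESS WITH VANISHING WEIGHTS IN INFINITE-DIMENSIONAL $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type process of Cholamjiak and Suantai for a monotone equilibrium problem and a family of closed relatively quasi-nonexpansive mappings with a common solution. In uniformly smooth, strictly convex spaces with the Kadec–Klee property, we replace their conditions on the weights $\alpha_n$ and the resolvent parameters $r_n$ by one series condition, which allows $r_n\to0$. When $\alpha_n\to0$, we prove that the process solves every such problem in an infinite-dimensional $L^p$ space, $1<p<\infty$, if and only if $\sum_n[r_n^{\sigma^2}-M\alpha_n]_+=\infty$ for all $M\ge1$, where $\sigma=\max\{2,p/(p-1)\}$. For convex minimization the exponent is $\sigma$ instead. Still assuming $\alpha_n\to0$, the process works in all uniformly convex and uniformly smooth spaces if and only if $\limsup_n r_n>0$.

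*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Equilibrium problem; relatively quasi-nonexpansive mapping; shrinking projection; vanishing resolvent parameters.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. For $f:C\times C\to\mathbb R$, write $EP(f)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. We use the customary hypotheses, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Halpern's iteration [7] needs both $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Martinez-Yanes and Xu [11] removed the second requirement by adding a projection step. Qin et al. [12] obtained a Banach space version with the shrinking projections of Takahashi, Takeuchi and Kubota [15]. Cholamjiak and Suantai [4] then considered the following process, where $x_1\in C_1=C$ and the notation is that of Section 2:

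$$
\begin{cases}
y_{n,i}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)JT_ix_n\big),\\
u_{n,i}\in C,\quad f(u_{n,i},y)+\frac1{r_n}\langle y-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\sup_i\phi(z,u_{n,i})\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{cases}\tag{1.1}
$$

Throughout, $\alpha_n\in[0,1]$ and $r_n>0$. In [4, Theorem 3.1], $E$ is uniformly convex and uniformly smooth, $f$ satisfies (A1)–(A4), the $T_i$ are countably many closed relatively quasi-nonexpansive mappings, and $F:=\bigcap_iF(T_i)\cap EP(f)\neq\emptyset$. The conclusion is that $x_n\to\Pi_Fx_1$, provided

$$\text{(B1)}\ \ \alpha_n\to0,\qquad\qquad\text{(B2)}\ \ \inf_nr_n>0 .$$

Later work on related schemes enlarged the classes of spaces and problems. Asymptotic versions of these mappings are treated in [9, 13], in uniformly smooth, strictly convex spaces with the Kadec–Klee property. Uba [17, 18] treats countable systems of equilibrium problems and Bregman distances, still under (B2).

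Vanishing parameters have been studied for other methods. For the proximal point method in Hilbert space, Brézis and Lions [3] obtained weak convergence under $\sum r_n^2=\infty$, and under $\sum r_n=\infty$ for minimization. The closest recent result is due to Sulaver [14]. It concerns a viscosity iteration without shrinking projections, in Hilbert space, for a strongly quasi-nonexpansive $T$ with $I-T$ demiclosed at zero. Under Halpern's conditions, $\alpha_n/r_n^2\to0$ suffices there, $\alpha_n/r_n\to0$ suffices for minimization, and both exponents are sharp.

**Question 1.** Can $r_n$ tend to zero in (1.1)?

Theorem 3.1 and Remark 3.2 show that it can, in each uniformly smooth, strictly convex space with the Kadec–Klee property.

**Question 2.** Under (B1), what is the weakest condition that can replace (B2)?

Theorem 3.4 answers this for every infinite-dimensional $L^p$ space, $1<p<\infty$, with no monotonicity or regularity imposed on the sequences. In an infinite-dimensional Hilbert space the answer involves a fourth power:
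$$\sum_n[r_n^4-M\alpha_n]_+=\infty\quad\text{for every }M\ge1 .$$
Theorem 3.5 answers the question for the whole class of spaces in [4]. Most of the work lies in the necessity statements. For every pair of sequences that satisfies (B1) and violates the condition, we construct a problem on which (1.1) converges to a point that is not a solution.

## 2. Preliminaries and lemmas

We write $[t]_+=\max\{t,0\}$ and $\rho_n=\min\{1,r_n\}$. In this section $E$ is uniformly smooth, hence reflexive, and strictly convex. It also has the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Every uniformly convex and uniformly smooth space is of this kind.

The normalized duality mapping $J:E\to E^*$ is then a homogeneous bijection, and both $J$ and $J^{-1}$ are norm continuous. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
We have $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and $\phi(x,y)=0$ only when $x=y$. Also, $\phi(x,y)$ is a convex function of $Jy$. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$.

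A mapping $T:C\to C$ is *relatively quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(z,Tx)\le\phi(z,x)$ for $z\in F(T)$, $x\in C$. It is *closed* if its graph is norm closed.

**Lemma 2.1** ([1, 8]). *A point $z\in D$ equals $\Pi_Dx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in D$. Moreover, $\phi(y,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(y,x)$ for $y\in D$.*

**Lemma 2.2** ([2, 16]). *Let $f$ satisfy* (A1)–(A4), *$r>0$ and $x\in E$. Exactly one $u\in C$ satisfies $f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$. For $z\in EP(f)$ we have $\phi(z,u)+\phi(u,x)\le\phi(z,x)$.*

**Lemma 2.3** ([8]). *For bounded sequences in a smooth, uniformly convex space, $\phi(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$.*

Call a nondecreasing function $\psi$ on $(0,1]$ with $0<\psi(t)\le t$ a *gauge* of $E$ if, for all $R\ge1$,
$$\|x\|,\|y\|\le R,\quad\phi(x,y)<\psi(t)\quad\Longrightarrow\quad\|Jx-Jy\|<Rt.\tag{2.1}$$
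By homogeneity it suffices to check this for $R=1$.

**Lemma 2.4.** *The space $E$ has a gauge. If $E^*$ has modulus of convexity of power type $\sigma\ge2$, then $ct^\sigma$ is a gauge for some $c>0$.*

*Proof.* Take $\psi(t)=\inf\{\phi(x,y):\|x\|,\|y\|\le1,\ \|Jx-Jy\|\ge t\}$. This is at most $t^2$, and it is positive by Lemma 2.3 applied in $E^*$.

For the second claim, let $s=\|x\|\le1$ and $t=\|y\|\le1$. Xu's inequality [19] in $E^*$ gives a constant $c_0>0$ such that
$$c_0\|Jx-Jy\|^\sigma\le t^\sigma-s^\sigma-\sigma s^{\sigma-2}\langle x,Jy-Jx\rangle .$$
The right side equals $[t^\sigma-s^\sigma-\sigma s^{\sigma-1}(t-s)]+\sigma s^{\sigma-2}(st-\langle x,Jy\rangle)$. Since $\phi(x,y)=(s-t)^2+2(st-\langle x,Jy\rangle)$, it is at most $\sigma^2\phi(x,y)$. □

For $E=L^p(\mu)$, $1<p<\infty$, the lemma applies with $\sigma=\max\{2,p'\}$, where $p'=p/(p-1)$.

## 3. Main results

We begin with the sufficient condition.

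**Theorem 3.1.** *Let $E$ be a uniformly smooth, strictly convex Banach space with the Kadec–Klee property, and let $\psi$ be a gauge of $E$. Let $C\subset E$ be nonempty, closed and convex, and let $f$ satisfy* (A1)–(A4). *Let $\{T_i\}$ be any nonempty family of closed relatively quasi-nonexpansive self-mappings of $C$ with $F=\bigcap_iF(T_i)\cap EP(f)\ne\emptyset$. Assume that*
$$\sum_{n=1}^\infty\Big[\psi\Big(\frac1M\,\psi\Big(\frac{\rho_n}M\Big)\Big)-M\alpha_n\Big]_+=\infty\quad\text{for every }M\ge1.\tag{C}$$
*Then the sequence defined by* (1.1) *converges strongly to $\Pi_Fx_1$.*

*Proof.* There are five steps. Condition (C) enters in Step 3. The other steps follow the usual lines; see [4] and, for Step 2, Kimura and Takahashi [10].

**Step 1.** *The process is well defined.*

The term $\|z\|^2$ cancels from each inequality defining $C_{n+1}$, so each $C_n$ is closed and convex. For $\omega\in F$, Lemma 2.2 and convexity give
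$$\phi(\omega,u_{n,i})+\phi(u_{n,i},y_{n,i})\le\phi(\omega,y_{n,i})\le\alpha_n\phi(\omega,x_1)+(1-\alpha_n)\phi(\omega,x_n).\tag{3.1}$$
By induction, $F\subset C_n$ for all $n$. Put $D=\bigcap_nC_n$ and $q=\Pi_Dx_1$.

**Step 2.** *We have $x_n\to q$ and $\sum_n\phi(x_{n+1},x_n)<\infty$.*

By Lemma 2.1,
$$\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_1)-\phi(x_n,x_1),\qquad\phi(x_n,x_1)\le\phi(q,x_1).$$
So the series converges and $\{x_n\}$ is bounded. Any weak cluster point $z$ lies in $D$ and satisfies $\phi(z,x_1)\le\lim_n\phi(x_n,x_1)\le\phi(q,x_1)$, whence $z=q$. Thus $x_n\rightharpoonup q$ and $\phi(x_n,x_1)\to\phi(q,x_1)$. It follows that $\|x_n\|\to\|q\|$, and so $x_n\to q$.

**Step 3.** *Along a subsequence, for every $i$,*
$$\alpha_n\to0,\qquad\|Ju_{n,i}-Jx_n\|\to0,\qquad\|Ju_{n,i}-Jy_{n,i}\|/\rho_n\to0.\tag{3.2}$$

Fix $\omega\in F$. By (3.1), some $R\ge1$ bounds the norms of $\omega$ and of all $x_n$, $T_ix_n$, $y_{n,i}$, $u_{n,i}$. Put $\varepsilon_n=\alpha_n+\phi(x_{n+1},x_n)$. From $x_{n+1}\in C_{n+1}$ and (3.1) we get
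$$\max\{\phi(x_{n+1},x_n),\phi(x_{n+1},u_{n,i})\}\le4R^2\varepsilon_n,\tag{3.3}$$
$$\phi(u_{n,i},y_{n,i})\le\phi(\omega,y_{n,i})-\phi(\omega,u_{n,i})\le4R^2\alpha_n+4R\|Ju_{n,i}-Jx_n\|.\tag{3.4}$$

Fix an integer $k>12R^2$ and put $s_n=\psi(\rho_n/k)/k$. There are infinitely many $n$ with $k\varepsilon_n<\psi(s_n)$. Otherwise $[\psi(s_n)-k\alpha_n]_+\le k\phi(x_{n+1},x_n)$ for large $n$, and Step 2 would contradict (C).

For such $n$ we have $\alpha_n\le s_n\le1/k$. By (3.3) and (2.1), $\|Ju_{n,i}-Jx_n\|<2Rs_n$. Hence (3.4) gives
$$\phi(u_{n,i},y_{n,i})\le12R^2s_n<\psi(\rho_n/k).$$
A second use of (2.1) yields $\|Ju_{n,i}-Jy_{n,i}\|<R\rho_n/k$. Choosing increasing indices $n=n_k$ of this kind proves (3.2). In the next two steps, limits are taken along this subsequence.

**Step 4.** *The point $q$ is fixed by every $T_i$.*

By (3.2), both $Ju_{n,i}$ and $Jy_{n,i}$ tend to $Jq$. Also $\|JT_ix_n-Jy_{n,i}\|\le2R\alpha_n\to0$. Continuity of $J^{-1}$ gives $u_{n,i}\to q$ and $T_ix_n\to q$. Since $T_i$ is closed, $T_iq=q$.

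**Step 5.** *We have $q\in EP(f)$ and $q=\Pi_Fx_1$.*

For $y\in C$, (A2) gives
$$f(y,u_{n,i})\le\|y-u_{n,i}\|\,\|Ju_{n,i}-Jy_{n,i}\|/r_n\to0,$$
so $f(y,q)\le0$ by (A4). Apply this to $y_t=ty+(1-t)q$, $0<t<1$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,q)\le tf(y_t,y),$$
and (A3) gives $f(q,y)\ge0$. Therefore $q\in F\subset D$, and $q$ is the unique minimizer of $\phi(\cdot,x_1)$ on $F$. □

**Remark 3.2.** If (B1) holds and $\limsup r_n>0$, the terms in (C) do not tend to zero. So Theorem 3.1 contains [4, Theorem 3.1].

Moreover, under (B1) some null sequence $\{r_n\}$ always satisfies (C). Put $\theta_k=\psi(\psi(k^{-2})/k)$. Choose $m_1<m_2<\cdots$ so that $k\alpha_n\le\theta_k/2$ for $n\ge m_k$ and $(m_{k+1}-m_k)\theta_k\ge2$. Set $r_n=1/k$ for $m_k\le n<m_{k+1}$. Each block with $k\ge M$ contributes at least $1$ to the series.

We turn to necessity. Fix $1<p<\infty$ and $\sigma=\max\{2,p'\}$. Let $P$ be a smooth, strictly convex normed plane with a basis $a,b$ and biorthogonal functionals $a^*,b^*$, all of norm one. Let $w$ be a convex function on $[0,1]$ with $w(0)=0$ and $0<w(s)\le s^\sigma$ for $s>0$. Assume that
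$$\max\{\|a^*+sb^*\|,\|b^*+sa^*\|\}^{p'}\le1+w(|s|)\qquad(|s|\le1).\tag{3.5}$$

Let $X$ be the $\ell^p$-sum of $\ell^p(\mathbb Z)$ and copies $P_0,P_1,\dots$ of $P$. By Day's theorem [5] on $\ell^p$-sums of spaces with a common modulus of convexity, $X$ and $X^*$ are uniformly convex. Hence both are also uniformly smooth. Denote the basis of $P_i$ by $a_i,b_i$ and the unit vectors of $\ell^p(\mathbb Z)$ by $e_k$.

Put $x^\sharp=\|x\|^{p-2}Jx$ and $0^\sharp=0$. This bijection acts on each summand separately. If $v$ is one of $a_i,b_i,e_k$ and $s\ge0$, then $(sv)^\sharp=s^{p-1}v^*$.

**Proposition 3.3.** *Let $X$ and $w$ be as above. Suppose that $\alpha_n\to0$, $r_n\to0$ and $\sum_n[w(\rho_n)^\sigma-M\alpha_n]_+<\infty$ for some $M\ge1$. Then there are a bounded linear $A:X\to X^*$ with $\langle x,Ax\rangle\equiv0$ and continuous relatively quasi-nonexpansive mappings $T_+,T_-:X\to X$ with the following property. For $C=X$, $f(x,y)=\langle y-x,Ax\rangle$ and $x_1=0$, the set $F$ is nonempty and* (1.1) *converges to a point outside $F$.*

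*Proof.* We prescribe the iterates and the half-spaces first, and define the mappings last.

Let $I=\{n:w(\rho_n)^\sigma>2M\alpha_n\}$. For $n\in I$, the *level* of $n$ is the integer $l\ge0$ with $4^{-l-1}<w(\rho_n)\le4^{-l}$, and we put $d_n=4^{-l}$. For $n\notin I$ we have $\alpha_n>0$, and we put $d_n=\alpha_n^{1/\sigma}$. Then
$$d_n\to0,\quad\sum_{n\in I}d_n^\sigma<\infty,\quad\alpha_n\le d_n^\sigma,\quad w(\rho_n)\le2Md_n,\quad\text{and}\quad\alpha_n\le r_n^\sigma\text{ for }n\in I.\tag{3.6}$$

Let $\beta_i=2^{-i-3}$ and $0<\gamma\le1$. Let $A$ vanish on $P_0$ and on $\ell^p(\mathbb Z)$, and put
$$Ab_i=\gamma\beta_i^pa_i^*,\qquad Aa_i=-\gamma\beta_i^pb_i^*\qquad(i\ge1).$$
Then $\|A\|\le\gamma$ and $\langle x,Ax\rangle=0$. Thus $f$ satisfies (A1)–(A4), and $EP(f)=\ker A$.

The letter $K$ denotes positive constants depending only on $p$. The number $\gamma$ is fixed first, small in terms of $p$ and $M$. We then use integers $N_1<N_2<\cdots$. Each $N_j$ will have to exceed finitely many bounds, and none of these bounds depends on the other $N_i$. In particular, we require $r_n\le1$ and $\alpha_n\le1/4$ for $n\ge N_1$.

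**Step 1.** *Producing a prescribed half-space.*

Suppose that $T_ix_n=t$, where
$$Jt=Ju+r_nAu\tag{3.7}$$
for some $u\in X$. By homogeneity, $y_{n,i}=(1-\alpha_n)t$ and $u_{n,i}=(1-\alpha_n)u$. The resulting constraint on $z$ in (1.1) is vacuous if $\alpha_n=1$. Otherwise it is equivalent to
$$\phi(z,x_n)-\phi(z,u)+\alpha_n\|u\|^2\ge0.\tag{3.8}$$

Now let $\alpha_n<1$, and let points $x_n,x_{n+1}$ and a functional $g\ne0$ be given. Put
$$h(\lambda)=(1-\alpha_n)\|Jx_n+\lambda g\|^2-\|x_n\|^2-2\lambda\langle x_{n+1},g\rangle .$$
Since $h(0)\le0$ and $h(\lambda)\to\infty$, this function has a largest zero $\lambda\ge0$. For $u=J^{-1}(Jx_n+\lambda g)$ we obtain
$$\phi(z,x_n)-\phi(z,u)+\alpha_n\|u\|^2=2\lambda\langle z-x_{n+1},g\rangle\qquad(z\in X).\tag{3.9}$$
So, if $\lambda>0$, the value $t$ given by (3.7) produces exactly the half-space $\{z:\langle z-x_{n+1},g\rangle\ge0\}$.

**Step 2.** *The iterates up to $N_1$.*

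For $n<N_1$ we prescribe $T_\pm x_n=a_0$, so that $u=a_0$. By (3.8), each constraint is vacuous or a lower bound on $\langle z,a_0^*\rangle$, and $x_n=s_na_0$ with
$$s_1=0,\qquad s_{n+1}=\max\Big\{s_n,\ \frac{1+s_n}2-\frac{\alpha_n}{2(1-s_n)}\Big\}.$$
If continued indefinitely, this recursion gives a nondecreasing sequence in $[0,1)$. Its limit is $1$, because $\alpha_n\to0$. Hence we can take $N_1$ arbitrarily large with $s_{N_1}>s_{N_1-1}$. Every $z$ with $\langle z,a_0^*\rangle\ge1$ satisfies all these initial constraints.

**Step 3.** *The remaining iterates.*

*Stage $j$* consists of the indices $N_j\le n<N_{j+1}$. We call $N_j$ its *opening* index and the others *ordinary*. For $n$ in stage $j$, put
$$x_{n+1}=c_j+\zeta_{n+1},\qquad c_j=(2-2^{-j})a_0+\sum_{1\le i<j}\beta_ia_i+\sum_{i\ge j}\beta_ib_i .$$
Here $\zeta_{N_1+1}=0$, and $\zeta_{n+1}\in\ell^p(\mathbb Z)$ is obtained from $\zeta_n$ by the following rules.

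(a) At $n=N_j$ with $j\ge2$, raise coordinate $-(j-1)$ to $\beta_{j-1}$.

(b) At an ordinary $n\notin I$ of stage $j$, strictly increase coordinate $-j$. Keep it below $\beta_j/2$ and below $\alpha_m^{1/p}$ for all ordinary $m\notin I$ of this stage. This is possible because the stage is finite. Put $v_n=\alpha_n^{1/p}e_{-j}$.

(c) For each $l$, list the ordinary indices of stage $j$ that lie in $I$ and have level $l$ as $n_1<n_2<\cdots$. Put $L=2^l$; for large $N_1$ we have $L\ge2$. Let $L^{\nu(k)}$ be the largest power of $L$ dividing $k$, and define the block
$$B_{n_k}=\{n_i:k-L^{\nu(k)}<i\le k\}.$$
At $n=n_k$, raise coordinate $n$ from $0$ to $d_n^{\sigma/p}$ and double the other coordinates in $B_n$. Let $v_n$ be the restriction of $\zeta_{n+1}$ to $B_n$.

The blocks in (c) are a base-$L$ version of Fenwick's indexing scheme [6].

Take $N_1$ so large that $4^{\sigma p}\sum_{n\in I,\,n>N_1}d_n^\sigma\le1/2$. A list in (c) then has at most $4^{l\sigma}=L^{2\sigma}$ members, so $\nu(k)\le2\sigma$. If coordinate $n_i$ is doubled at $n_k$, then $\nu(k)\ge1$ and $k$ is the least multiple of $L^{\nu(k)}$ above $i$. Hence each coordinate is doubled at most $2\sigma$ times.

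It follows that $\zeta_n$ increases coordinatewise and converges in norm to some $\zeta$ with $\|\zeta\|^p\le\frac12+\sum_{j\ge1}\beta_j^p\le1$. Put
$$q=2a_0+\sum_{i\ge1}\beta_ia_i+\zeta,\qquad\omega=3a_0+b_0+\zeta .$$
Then $x_n\to q$, $Aq\ne0$ and $A\omega=0$. Also $\|x_n\|\le4$ for all $n$, and $\|x_n\|\ge1$ for $n>N_1$.

**Step 4.** *The prescribed points are the required projections.*

For $n\ge N_1$ define $H_n^\pm=\{z:\langle z-x_{n+1},g_n^\pm\rangle\ge0\}$, where
$$g_n^\pm=x_{n+1}^\sharp\pm\tfrac12b_0^*\quad(n\text{ opening}),\qquad g_n^\pm=g_n=v_n^\sharp+d_nb_0^*\quad(n\text{ ordinary}).$$
We claim that $x_{n+1}$ has least norm among the points that satisfy the initial constraints and lie in all $H_m^\pm$ with $N_1\le m\le n$.

We first check feasibility. An ordinary half-space contains all later iterates, since $\zeta_n$ increases and all iterates have $b_0$-coordinate zero. The iterates produced in stage $j$ lie on the boundaries of $H_{N_j}^\pm$, since they differ from $x_{N_j+1}$ only in coordinates on which $g_{N_j}^\pm$ vanish. If $z$ is produced in a later stage, or if $z\in\{q,\omega\}$, then
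$$\langle z-x_{N_j+1},g_{N_j}^\pm\rangle\ge2^{-j-2}.\tag{3.10}$$
Indeed, for $z\ne\omega$ the $a_0$-coordinate contributes at least $2^{-j-1}$, while the negative contributions have total size at most $\sum_{i\ge j}\beta_i^p\le2^{-j-2}$. For $z=\omega$ the left side is at least $1-\frac12-\frac18$.

We next check optimality. Fix $n$ in stage $j$. Consider a list in (c) whose last member not exceeding $n$ is $n_k$. Put $k_0=k$ and $k_{s+1}=k_s-L^{\nu(k_s)}$ until $0$ is reached. Each subtraction lowers the base-$L$ digit sum by one. So the blocks $B_{n_{k_s}}$ partition $\{n_1,\dots,n_k\}$, and there are at most $(2\sigma+1)L$ of them.

If $k_{s+1}<k'<k_s$, then $\nu(k')<\nu(k_s)$. Both $k'$ and $k_{s+1}$ are then multiples of $L^{\nu(k')}$, so $B_{n_{k'}}\subset B_{n_{k_s}}$. Consequently no block of the partition has been changed since the step that formed it.

Let $\mathcal A$ consist of these indices $n_{k_s}$, for all levels, together with the last ordinary $m\le n$ of stage $j$ outside $I$, if there is one. Then $x_{n+1}$ lies on the boundary of $H_m^\pm$ for each $m\in\mathcal A$, and
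$$x_{n+1}^\sharp=x_{N_j+1}^\sharp+\sum_{m\in\mathcal A}\mu_mv_m^\sharp\quad\text{with }0<\mu_m\le1 .$$
Given any $l_0$, all levels occurring after $N_1$ are at least $l_0$ once $N_1$ is large. We may therefore assume that
$$\delta:=\sum_{m\in\mathcal A}\mu_md_m\le(2\sigma+1)\sum_{l\ge l_0}2^l4^{-l}+\sup_{m>N_1}d_m\le\tfrac12 .$$
Hence
$$x_{n+1}^\sharp=(\tfrac12-\delta)g_{N_j}^++(\tfrac12+\delta)g_{N_j}^-+\sum_{m\in\mathcal A}\mu_mg_m$$
is a nonnegative combination of normals of constraints that hold with equality at $x_{n+1}$. So $\langle z-x_{n+1},Jx_{n+1}\rangle\ge0$ for every feasible $z$, and Lemma 2.1 proves the claim.

**Step 5.** *Lower bounds for $\lambda$.*

Apply Step 1 to $x_n$, $x_{n+1}$ and $g=g_n^\pm$ for $n\ge N_1$. This defines $\lambda$, $u$ and $t=t_n^\pm$. Taking $z=x_{n+1}$ in (3.9) gives $(\|u\|-\|x_{n+1}\|)^2\le64+\|u\|^2/4$, so $\|u\|\le24$. For $s\ge0$, write
$$h(s)=Q(s)-2s\langle x_{n+1}-x_n,g\rangle-\alpha_n\|Jx_n+sg\|^2,$$
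where $Q(s)=\|Jx_n+sg\|^2-\|x_n\|^2-2s\langle x_n,g\rangle$.

Let $n=N_j$. The $a_0$-coordinate shows that $\langle x_{n+1}-x_n,g\rangle\ge2^{-j}$, since no coordinate contributes negatively. As $X^*$ is uniformly smooth, $Q(s)=o(s)$ uniformly for $\|x_n\|\le4$ and $\|g\|\le K$. Thus $h(\lambda_j)\le0$ for some $\lambda_j>0$ depending only on $X$ and $j$. Hence $\lambda\ge\lambda_j$.

Let $n$ be ordinary. Put $x=x_n$, $\eta=\|v_n\|^p\in[d_n^\sigma,1]$ and $\kappa=\min\{2,p'\}>1$. Take $s\le1$ so small that $\tau=s\|x\|^{p-2}\le1$, and set $\Delta=\|x^\sharp+\tau g\|^{p'}-\|x\|^p$.

On the support of $v_n$ we have $0\le x\le v_n$ coordinatewise, so $0\le\langle x,g\rangle\le\eta$. On those coordinates we use
$$(\xi+\tau)^{p'}\le\xi^{p'}+p'\tau\xi^{p'-1}+K\tau^\kappa\qquad(0\le\xi,\tau\le1),$$
and on $P_0$ we use (3.5). This gives
$$0\le\Delta\le p'\tau\langle x,g\rangle+K\tau^\kappa\eta+K(\tau d_n)^\sigma\le p'\tau\langle x,g\rangle+K\tau^\kappa\eta .$$
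In particular $\Delta\le K\tau\eta$. Since
$$\|Jx+sg\|^2=\|x\|^2\Big(1+\frac{\Delta}{\|x\|^p}\Big)^{2/p'}\le\|x\|^2+\frac2{p'}\|x\|^{2-p}\Delta+K\Delta^2,$$
we get $Q(s)\le Ks^\kappa\eta$ and $\|Jx+sg\|\ge1$.

In case (c), $\langle x_{n+1}-x_n,g\rangle\ge\eta/2$. In case (b), this pairing is nonnegative and $\alpha_n=\eta$. In both cases $h(s)\le(Ks^\kappa-s)\eta$. Hence $\lambda\ge\lambda_0$ for some $\lambda_0>0$ depending only on $p$.

**Step 6.** *For $n\ge N_1$ and $z\in\{q,\omega\}$, we have $\phi(z,t_n^\pm)<\phi(z,x_n)$.*

By (3.7) and (3.9), the difference $V(z)=\phi(z,x_n)-\phi(z,t)$ satisfies
$$V(z)=2\lambda\langle z-x_{n+1},g\rangle-\alpha_n\|u\|^2+2r_n\langle z,Au\rangle-(\|t\|^2-\|u\|^2).\tag{3.11}$$
For $n=N_j$, (3.10) gives $V(z)\ge2^{-j-1}\lambda_j-K(\alpha_n+r_n)$, which is positive when $N_j$ is large.

Let $n$ be ordinary in stage $j$. Then $1\le\|u\|\le24$, and $Ju=Jx_n$ on every $P_i$ with $i\ge1$. On these planes, therefore,
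$$u=\vartheta c_j,\qquad\vartheta=(\|u\|/\|x_n\|)^{2-p'}\in[1/K,K].\tag{3.12}$$
It follows that $\langle\omega,Au\rangle=0$ and $\langle q,Au\rangle=\vartheta\gamma\sum_{i\ge j}\beta_i^{p+2}$.

On $P_i$, $i\ge1$, the functional $Ju$ is $\|x_n\|^{2-p}\beta_i^{p-1}$ times one of $a_i^*,b_i^*$. The functional $r_nAu$ is $\pm r_n\vartheta\gamma\beta_i^{p+1}$ times the other one. For small $\gamma$, (3.5) gives $\|t\|^{p'}-\|u\|^{p'}\le Kw(K\gamma r_n)$. By convexity of $w$,
$$\|t\|^2-\|u\|^2\le K\gamma\,w(r_n).$$

Since $\langle\omega-x_{n+1},g_n\rangle\ge d_n$, (3.6) yields
$$V(\omega)\ge2\lambda_0d_n-Kd_n^\sigma-KM\gamma d_n .$$
This is positive if $KM\gamma\le\lambda_0$ and $N_1$ is large.

For $z=q$, the last two terms of (3.11) add up to at least $\gamma\beta_j^{p+2}r_n/K-Kr_n^\sigma$. If $n\in I$, the first two terms add up to at least $-K\alpha_n\ge-Kr_n^\sigma$. If $n\notin I$, coordinate $-j$ shows that they add up to at least $\lambda_0\beta_j\alpha_n^{1/p'}-K\alpha_n$. Since $\alpha_n,r_n\to0$, in both cases $V(q)>0$ when $N_j$ is large.

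**Step 7.** *Construction of $T_\pm$.*

Let $S$ be the segment $[q,\omega]$. It contains no iterate, because the $a_0$-coordinate of each iterate is less than $2$. Put $t_n^\pm=a_0$ for $n<N_1$. The inequality of Step 6 holds for these $n$ too, since $s\mapsto\phi(z,sa_0)$ is strictly decreasing on $[0,1]$ for $z\in S$.

Every step with $n\ge N_1-1$ strictly increases the $a_0$-coordinate or some $e_k$-coordinate, and these coordinates never decrease. So repeated iterates occur only before $N_1$, and $t_n^\pm$ depends only on the point $x_n$.

The distinct iterates accumulate only at $q$. Surround them by pairwise disjoint closed balls that miss $S$ and whose radii tend to zero. Take the ball about $x_n$ so small that $\phi(z,t_n^\pm)<\phi(z,y)$ for all $y$ in it and $z\in\{q,\omega\}$. The difference of the two sides is affine in $z$, so this inequality holds for all $z\in S$.

On each ball choose a continuous function $\theta$ with values in $[0,1]$, equal to $1$ at the centre and to $0$ on the boundary. Define
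$$T_\pm y=J^{-1}\big(\theta(y)Jt_n^\pm+(1-\theta(y))J\Pi_Sy\big)$$
on the ball about $x_n$, and $T_\pm y=\Pi_Sy$ outside the balls.

By Lemma 2.1 and convexity, $\phi(z,T_\pm y)<\phi(z,y)$ for $z\in S$ and $y\notin S$. Thus $F(T_\pm)=S$, and $T_\pm$ are relatively quasi-nonexpansive. The mapping $\Pi_S$ is continuous, because $S$ is compact and minimizers are unique. Hence $T_\pm$ are continuous away from $q$. Continuity at $q$ follows from $\phi(q,T_\pm y)\le\phi(q,y)$ and Lemma 2.3.

Finally, $T_\pm x_n=t_n^\pm$. By Steps 1, 2, 4 and 5 and induction, (1.1) generates exactly the prescribed sequence. We have $\omega\in F=S\cap\ker A$, whereas $x_n\to q\notin F$. □

Call the sequences $\{\alpha_n\},\{r_n\}$ *admissible for $E$* if (1.1) converges strongly to $\Pi_Fx_1$ for all data as in [4]. This means for every nonempty closed convex $C\subset E$, every $x_1\in C$, every $f$ satisfying (A1)–(A4), and every sequence of closed relatively quasi-nonexpansive $T_i:C\to C$ with $F\ne\emptyset$.

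**Theorem 3.4.** *Let $E=L^p(\mu)$ be infinite-dimensional, $1<p<\infty$, and let $\sigma=\max\{2,p'\}$. Assume* (B1). *Then $\{\alpha_n\},\{r_n\}$ are admissible for $E$ if and only if*
$$\sum_{n=1}^\infty\big[r_n^{\sigma^2}-M\alpha_n\big]_+=\infty\quad\text{for every }M\ge1.\tag{3.13}$$

*Proof.* Under (B1), replacing $r_n$ by $\rho_n$ does not affect (3.13). For $\psi(t)=ct^\sigma$ we have
$$\psi\big(\psi(\rho_n/M)/M\big)=c^{1+\sigma}M^{-\sigma-\sigma^2}\rho_n^{\sigma^2}.$$
So (3.13) implies (C), and sufficiency follows from Lemma 2.4 and Theorem 3.1.

Suppose that the series converges for some $M$. Then $r_n\to0$. Take $P=\ell^p_2$ and $w(s)=s^\sigma$. For $p\le2$, the standard basis satisfies (3.5). For $p>2$, take $a=2^{-1/p}(1,1)$ and $b=2^{-1/p}(1,-1)$. The left side of (3.5) is then
$$\tfrac12\big(|1+s|^{p'}+|1-s|^{p'}\big)\le(1+s^2)^{p'/2}\le1+s^2 .$$
Thus Proposition 3.3 applies, and $X$ is isometric to $\ell^p$.

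Using disjointly supported functions, identify $X$ with a closed subspace $C$ of $E$. For $x\in C$, the duality mapping of $X$ sends $x$ to the restriction of $Jx$. Moreover, $y_{n,i}=(1-\alpha_n)T_ix_n$ lies in $C$. So (1.1), with the family $T_+,T_-,T_+,\dots$, generates the same sequence in $E$ as in $X$. The parameters are therefore not admissible. □

**Theorem 3.5.** *Assume* (B1). *Then $\{\alpha_n\},\{r_n\}$ are admissible for every uniformly convex and uniformly smooth Banach space if and only if $\limsup_nr_n>0$.*

*Proof.* Sufficiency was noted in Remark 3.2. Suppose that $r_n\to0$, and let $m_k$ be the number of indices with $\rho_n>1/k$. Put
$$H(s)=c\sum_{k\ge1}\frac{[s-1/k]_+^2}{2^k(1+m_k)},\qquad\Phi(s)=s^2H(|s|),$$
where $c$ is chosen so that $H(1)=1$. The function $H$ is convex, nondecreasing, continuously differentiable and positive on $(0,\infty)$, and $\sum_nH(\rho_n)\le c$. Hence $\Phi$ is strictly convex and continuously differentiable.

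Let $P^*$ be the plane with unit ball $\{(s_1,s_2):\Phi(s_1)+\Phi(s_2)\le1\}$ and standard basis $a^*,b^*$. This plane and its dual $P$ are smooth and strictly convex, and $a,b,a^*,b^*$ have norm one. The number $N=\|a^*+sb^*\|=\|b^*+sa^*\|$ is at least $1$, so
$$1=\Phi(1/N)+\Phi(s/N)\le N^{-2}(1+\Phi(s)).$$
Thus (3.5) holds with $p=2$ and $w=\Phi|_{[0,1]}$, and $0<w(s)\le s^2$ for $0<s\le1$. Since $\sum_nw(\rho_n)^2<\infty$, Proposition 3.3 gives a space for which the parameters are not admissible. □

**Remark 3.6.** Let $a,b>0$. In the setting of Theorem 3.4, the sequences $\alpha_n=n^{-a}$, $r_n=n^{-b}$ are admissible exactly when $\sigma^2b<a$ and $\sigma^2b\le1$. None of them satisfies (B2).

**Remark 3.7.** The necessity statements concern convergence for all data, and a particular problem may be solved with other parameters. We do not claim that (3.13) is necessary in finite dimensions or without (B1).

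## 4. Applications

For a continuous monotone $A:C\to E^*$, the bifunction $f(x,y)=\langle y-x,Ax\rangle$ satisfies (A1)–(A4). Its equilibrium points form the solution set $VI(C,A)$ of the associated variational inequality.

**Theorem 4.1.** *Theorems 3.1, 3.4 and 3.5 remain true, under their respective hypotheses, when only bifunctions of this form are allowed and $F=\bigcap_iF(T_i)\cap VI(C,A)$.*

*Proof.* The sufficiency statements are special cases, and the bifunction in Proposition 3.3 has this form. □

Next let $f(x,y)=G(y)-G(x)$, where $G:C\to\mathbb R$ is convex and lower semicontinuous. Then $EP(f)$ is the set of minimizers of $G$. As for the methods in [3, 14], minimization permits smaller resolvent parameters.

**Theorem 4.2.** *Let $E$ and $\sigma$ be as in Theorem 3.4, and assume* (B1). *When only bifunctions $G(y)-G(x)$ are allowed, the parameters are admissible for $E$ if and only if*
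$$\sum_{n=1}^\infty[r_n^\sigma-M\alpha_n]_+=\infty\quad\text{for every }M\ge1 .$$

*Proof.* Assume that the series diverge, and use the notation of the proof of Theorem 3.1. Steps 1 and 2 and the estimates (3.3), (3.4) do not use (C). As in Step 3, there is a subsequence with $\varepsilon_n/\rho_n^\sigma\to0$.

Along it, $\alpha_n=o(\rho_n)$, and (3.3) and Lemma 2.4 give $\|Ju_{n,i}-Jx_n\|=o(\rho_n)$. By (3.4) and (2.1), $\|Ju_{n,i}-Jy_{n,i}\|\to0$. So Step 4 shows that $q\in\bigcap_iF(T_i)$ and $u_{n,i}\to q$. The inequality defining $u_{n,i}$, together with (3.4), gives
$$2r_n\big(G(u_{n,i})-G(\omega)\big)\le2\langle\omega-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\le\phi(\omega,y_{n,i})-\phi(\omega,u_{n,i})=o(\rho_n).$$
Hence $G(q)\le G(\omega)$. Thus $q\in F$ and $q=\Pi_Fx_1$.

Conversely, suppose that the series converges for some $M$, so that $r_n\to0$. Take $X\subset E$ as in Theorem 3.4, and repeat the proof of Proposition 3.3 with two changes. First, define $I$ and $d_n$ using $\rho_n$ in place of $w(\rho_n)$. Then (3.6) holds with $\rho_n\le2Md_n$ as its fourth assertion. Second, take
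$$\chi=\sum_{i\ge1}\beta_i(2a_i^*+b_i^*),\qquad G(z)=\tfrac\gamma2\langle z,\chi\rangle^2,\qquad Az=G'(z)=\gamma\langle z,\chi\rangle\chi .$$
The operator $A$ is linear and monotone, with $\|A\|\le\gamma$, $Aa_0=A\omega=0$ and $Aq\ne0$. Again $EP(f)=\ker A$, and $u_{n,i}$ is determined by $Ju_{n,i}+r_nAu_{n,i}=Jy_{n,i}$. So only the last two terms of (3.11), at ordinary indices of stage $j$, need new estimates.

For $z=\omega$, these terms add up to at least $-K\gamma r_n\ge-2KM\gamma d_n$, and $V(\omega)>0$ follows as before. For $z=q$, by (3.12) they add up to
$$2r_n\langle q-u,Au\rangle-\phi(u,t)=2r_n\gamma\vartheta\langle c_j,\chi\rangle\big(\langle q,\chi\rangle-\vartheta\langle c_j,\chi\rangle\big)-\phi(u,t).\tag{4.1}$$
Here $0<\langle c_j,\chi\rangle<\langle q,\chi\rangle$. By uniform smoothness of $X^*$, $\phi(u,t)=o(r_n)$ uniformly for $\|u\|\le24$. Moreover, (3.9) and the rules (b), (c) give
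$$(\|u\|-\|x_{n+1}\|)^2\le\phi(x_{n+1},x_n)+K\alpha_n,\qquad\|x_{n+1}-x_n\|^p\le\alpha_n+4^{\sigma p}\sum_{m\in I,\,m>N_j}d_m^\sigma .$$
So $\vartheta$ is as close to $1$ as we wish throughout stage $j$ when $N_j$ is large. Then (4.1) is at least $\gamma_jr_n$, with $\gamma_j>0$ independent of $N_j$. The bounds on the first two terms of (3.11) are unchanged, and so $V(q)>0$ for large $N_j$. Step 7 completes the counterexample. □

In a Hilbert space, $J$ is the identity, $\phi(x,y)=\|x-y\|^2$, and $\Pi_F$ is the metric projection $P_F$.

**Theorem 4.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $f$ satisfy* (A1)–(A4), *and let $T_i:C\to C$ be closed quasi-nonexpansive mappings with $F\ne\emptyset$. If*
$$\sum_n[\min\{1,r_n\}^4-M\alpha_n]_+=\infty\quad\text{for every }M\ge1,$$
*then* (1.1) *converges strongly to $P_Fx_1$. If the space is infinite-dimensional and $\alpha_n\to0$, this condition is also necessary for admissibility.*

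*Proof.* Use Theorem 3.1 with $\psi(t)=t^2$ and Theorem 3.4 with $p=2$. □
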